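\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\sf E}}
\newcommand{\PP}{{\sf P}}
\newcommand{\QQ}{{\sf Q}}
\newcommand{\K}{{\sf K}}
\newcommand{\clA}{\mathcal{A}}
\newcommand{\clG}{\mathcal{G}}
\newcommand{\clL}{\mathcal{L}}
\newcommand{\clZ}{\mathcal{Z}}
\newcommand{\hh}{\hat{h}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf A Direct Proof of Exactness for the\\
Feedback Particle Filter on Matrix Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a direct proof of the theorem of Zhang, Taghvaei and
Mehta that the mean-field feedback particle filter (FPF) on a compact
matrix Lie group is exact. As in that theorem, the signal has smooth
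coefficients, and the filter is assumed to exist with a differentiable
gain and the correct prior. The known argument passes through the
Kushner-Stratonovich equation and needs uniqueness of its solution.
Neither is used here: the definition of conditional expectation is
checked with one bounded martingale. A separate, longer argument covers
non-compact groups such as $SE(n)$, provided the signal does not explode
and the observation function satisfies a pathwise integrability
condition.
\end{abstract}

\section{Introduction}

The feedback particle filter \cite{ymm} approximates a posterior
distribution by steering unweighted particles. Its version for matrix Lie
groups \cite{ztm} is motivated by attitude estimation and localization.
The algorithm rests on its exactness \cite[Theorem~1]{ztm}: given the
observations, a mean-field particle has the same distribution as the
hidden state.

A complete proof along the known lines has three parts. One (i)~derives
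the Kushner-Stratonovich (K-S) equation for the posterior, (ii)~checks
that the distribution of the particle solves the same equation, and
(iii)~proves that this nonlinear stochastic PDE has at most one solution.
In \cite{ztm}, part~(i) is cited, part~(ii) is a short calculation, and
part~(iii) is left implicit. Almost all of the work lies in (i) and
(iii), and Sec.~\ref{sec:ex} shows that matching the equations is not by
itself sufficient.

\medskip
This paper makes two contributions.

\smallskip
\noindent{$\bullet$ \bf A proof without the filtering equation.}
For a compact group, the setting announced in \cite{ztm}, and a bounded
observation function, parts (i) and (iii) are removed together. The
cancellation in part~(ii) is applied to a test function that also depends
on the observations. This produces a martingale, and equating its initial
and final means gives the theorem. The tools are It\^o's formula,
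Girsanov's theorem with a bounded drift, and the backward Kolmogorov
equation. No result of filtering theory and no lemma of \cite{ztm} is
used.

\smallskip
\noindent{$\bullet$ \bf Non-compact groups.}
The examples named in \cite{ztm} include the non-compact group $SE(n)$,
and the longer version \cite{ztm2} drops compactness. The theorem is
therefore also proved for every matrix Lie group, under assumptions
(A1)--(A3) below. These ask for non-explosion and pathwise integrability,
but put no growth bound on the coefficients. This extension needs a
cutoff argument on which the compact case does not depend. The claim of
simplicity concerns the compact case.

\medskip
Exactness proofs by matching equations appear in \cite{ymm,ztm,twmr,prs}.
Uniqueness for filtering equations has been obtained from their mild form
\cite{kunita,szpirglas}, by duality with a backward PDE
\cite{bensoussan,bc,cc}, and recently by duality with a backward
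stochastic PDE \cite{xxy}. The closest work is that of Kurtz and Ocone
\cite{ko}. They characterize the filter by martingales built from
functions of both state and observation, and treat the K-S equation by a
change of measure. Both ideas are borrowed here. So are the backward test
function, familiar from \cite{bensoussan}, and the use of $\K\cdot f$ in
the Poisson equation \cite{ztm}. Verifying a candidate filter without
filtering theory is also the theme of \cite{kz}. What this paper adds is
their combination for the FPF, in which one explicit martingale replaces
both the derivation of the K-S equation and the uniqueness theory of
\cite{ko}.

Sec.~\ref{sec:pre} fixes notation and Sec.~\ref{sec:prob} describes the
model. The results are stated in Sec.~\ref{sec:fpf} and illustrated in
Sec.~\ref{sec:ex}. The appendix contains the proofs.

\section{Preliminaries}
\label{sec:pre}

Let $G$ be a closed subgroup of $GL(n;\R)$ with Lie algebra $\clG$, and
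let $E_1,\dots,E_d$ be an orthonormal basis of $\clG$. A map
$V:G\to\clG$ acts on functions by
\[
V\cdot f(x):=\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}
f\big(x\exp(sV(x))\big).
\]
Smooth functions of compact support form the space $C_c^\infty(G)$, which
equals $C^\infty(G)$ when $G$ is compact. For a probability measure
$\pi$, the space $H^1(G;\pi)$ consists of those $f$ for which $f$ and all
$E_l\cdot f$ lie in $L^2(G;\pi)$.

One textbook result is needed besides It\^o calculus and Girsanov's
theorem. It requires no ellipticity.

\smallskip
\noindent{\bf Backward equation} \cite[Sec.~2.9]{krylov}{\bf.}
Let $\xi$ be an It\^o diffusion in a Euclidean space with generator $L$.
Suppose that its coefficients and a function $c\ge0$ are smooth and
bounded, with bounded derivatives of all orders. Let $F$ be bounded and
$C^2$, with derivatives of polynomial growth. Then
\[
w(t,\zeta):=\E\Big[F(\xi_T)\,e^{-\int_t^Tc(\xi_s)\ud s}\,\Big|\,
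\xi_t=\zeta\Big]
\]
is bounded and $C^{1,2}$ for $0\le t\le T$, its derivatives have
polynomial growth, and $\partial_tw+Lw=cw$.

\smallskip
Compactly supported smooth functions and vector fields on $G$ extend to
such objects on $\R^{n\times n}$, so the result applies to them. It also
applies, one interval at a time, when the coefficients switch at finitely
many fixed times.

\section{Nonlinear Filtering Problem on Lie Groups}
\label{sec:prob}

The state $X_t\in G$ and the observation $Z_t\in\R$ obey
\begin{align*}
\ud X_t&=X_tV_0(X_t)\ud t+X_tV_1\circ\ud B_t,\\
\ud Z_t&=h(X_t)\ud t+\ud W_t,\qquad Z_0=0.
\end{align*}
Here $V_0:G\to\clG$, $V_1\in\clG$, and $h$ is a Borel function. Under
$\PP$, the real standard Wiener processes $B,W$ and the initial state
$X_0$ are independent. The generator of $X$ is
\[
\clL^*f:=V_0\cdot f+\tfrac12V_1\cdot(V_1\cdot f).
\]
Let $\clZ_t$ be the completion of $\sigma(Z_s:s\le t)$. The posterior is
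defined by $\pi_t^*(f):=\E[f(X_t)|\clZ_t]$. In particular, $\pi_0^*$ is
the law of $X_0$. Nothing else about $\pi^*$ is used.

\section{Feedback Particle Filter on Lie Groups}
\label{sec:fpf}

\subsection{Particle dynamics and control architecture}

A particle follows the signal dynamics, with its own noise $B^i$ and an
additional input:
\[
\ud X_t^i=X_t^i(V_0+u)\ud t+X_t^iV_1\circ\ud B_t^i+X_t^i\K\circ\ud Z_t.
\]
The $\clG$-valued control $u(x,t)$ and gain $\K(x,t)$ are adapted to
$\clZ_t$. Let $\pi_t$ be the distribution of $X_t^i$ given $\clZ_t$. The
hypothesis of \cite[Theorem~1]{ztm} is the forward equation
\begin{equation}
\ud\pi_t(f)=\pi_t(\clL f)\ud t+\pi_t(\K\cdot f)\ud Z_t,
\quad f\in C_c^\infty(G),
\label{eq:fwd}
\end{equation}
where $\clL f:=\clL^*f+u\cdot f+\frac12\K\cdot(\K\cdot f)$. Thus the
Stratonovich correction involves only the dependence of $\K$ on $x$; see
\cite{prs} on this convention. The integrals in \eqref{eq:fwd} are
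understood to exist, and $\pi$ is taken in its continuous version.

Write $\hh_t:=\pi_t(h)$. The FPF gain is
$\K=\sum_l(E_l\cdot\phi_t)E_l$, where $\phi_t$ solves the weak Poisson
equation
\begin{equation}
\pi_t\big(\K\cdot\psi-(h-\hh_t)\psi\big)=0,\quad\psi\in H^1(G;\pi_t),
\label{eq:poisson}
\end{equation}
and the FPF control is
\begin{equation}
u=-\tfrac12(h+\hh_t)\K.
\label{eq:u}
\end{equation}

The following assumptions are in force throughout.

\smallskip
\noindent{\bf(A1)} $V_0$ is smooth and $X$ does not explode.

\noindent{\bf(A2)} $\K\cdot f\in H^1(G;\pi_t)$ for all
$f\in C_c^\infty(G)$.

\noindent{\bf(A3)}
$\int_0^T\big(h(X_t)^2+\pi_t(|h|)^2\big)\ud t<\infty$ a.s.\ for all $T$.

\smallskip
Vector fields are smooth in \cite{ztm}, and there is no explosion on a
compact group. (A2) holds whenever $\K$ is $C^1$ in $x$. It is also
needed in \cite{ztm}, where $\psi=\K\cdot f$ is substituted in
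\eqref{eq:poisson}. (A3) holds for every bounded $h$, and so for every
continuous $h$ on a compact group.

\subsection{Exactness}

Fix times $0=t_0<t_1<\dots<t_k=T$, and record the observations at these
times in the process
\[
Y_t:=(Z_{t\wedge t_1},\dots,Z_{t\wedge t_k})\in\R^k.
\]
A {\em test function} is a bounded continuous function $v(t,x,y)$ on
$[0,T]\times G\times\R^k$ which is $C^{1,2}$ on each time interval
$[t_{j-1},t_j]$. If $G$ is not compact, it must also equal a constant for
$x$ outside a compact set. On the $j$-th interval, set
\begin{align*}
v'&:=(\partial_{y_j}+\dots+\partial_{y_k})v,\\
\clA v&:=\partial_tv+\clL^*v+hv'+\tfrac12v''.
\end{align*}
Then $\clA$ is the space-time generator of the Markov process $(X,Y)$.
The notation $\pi_t(v)$ stands for $\int v(t,x,Y_t)\,\pi_t(\mathrm dx)$.
The innovation computed by the FPF is
\[
I_t:=Z_t-\int_0^t\hh_s\ud s.
\]

\begin{proposition}
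\label{prop}
Assume (A1)--(A3) and \eqref{eq:fwd}--\eqref{eq:u}. For every test
function $v$,
\begin{equation}
\ud\pi_t(v)=\pi_t(\clA v)\ud t+\pi_t\big((h-\hh_t)v+v'\big)\ud I_t.
\label{eq:key}
\end{equation}
\end{proposition}

\medskip
The proof is in Appendix~\ref{app:prop}. When $\clA v=0$, only the
innovation term remains in \eqref{eq:key}. This leads to the main result.

\medskip
\begin{theorem}
\label{thm}
Let $\pi_t$ be a $\clZ_t$-adapted process of probability measures on $G$
that satisfies \eqref{eq:fwd}, with gain and control given by
\eqref{eq:poisson} and \eqref{eq:u}. Assume (A1)--(A3) and
$\pi_0=\pi_0^*$. Then $\pi_t=\pi_t^*$ a.s.\ for every $t\ge0$. In
particular,
\[
\pi_t(f)=\pi_t^*(f)
\]
for every $f\in C^\infty(G)$ for which either side is defined.
\end{theorem}

\medskip
Appendix~\ref{app:thm} gives the proof for compact $G$ and bounded $h$.
Appendix~\ref{app:gen} treats the remaining cases.

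\medskip
\begin{remark}
The moment bounds in the admissibility condition of \cite{ztm} are not
used, nor is any density for $\pi_t$. As in \cite{ztm}, existence of the
gain and of the filter is a hypothesis.
\end{remark}

\medskip
\begin{remark}
The statement in \cite{ztm} can also be read with $\pi^*$ replaced by any
$\clZ_t$-adapted probability-valued solution $\mu$ of the K-S equation
\[
\ud\mu_t(f)=\mu_t(\clL^*f)\ud t+\mu_t\big((h-\hh_t)f\big)\ud I_t,
\]
with $\mu_0$ the law of $X_0$, and with $\hh$, $I$ and (A3) referring to
$\mu$. This reading is covered too. For $v=a(t,y)f(x)$ one has
$\ud a=(\partial_ta+\frac12a''+\hh_ta')\ud t+a'\ud I_t$, and the product
rule gives \eqref{eq:key} for $\mu$. It extends to all test functions as
in Appendix~\ref{app:prop}. The proof of Theorem~\ref{thm} uses the
dynamics only through \eqref{eq:key}, so $\mu$ is the posterior as well.
\end{remark}

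\section{Examples}
\label{sec:ex}

\subsection{Matching equations on $SO(2)$}

Use the phase coordinate $\theta$, and take $h=0$, $V_1=0$ and the
non-smooth angular velocity $|\sin\theta|^{1/2}$. Then $\K=u=0$. The
equation $\dot\theta=|\sin\theta|^{1/2}$ has a solution that stays at $0$
and one that leaves $0$ at once. Let the signal follow the first and the
particle the second. Both forward equations hold, with the same
coefficients and initial value, but $\pi_t\ne\pi_t^*$ for small $t>0$.

A complete proof must therefore use the regularity of $V_0$, which the
matching of coefficients does not. In the present proof it enters through
the backward equation.

\subsection{Range measurements on $SE(n)$}

Write $x=(R,p)$, let $V_0$ be constant, and let $h(x)=|p-p_0|$ be the
distance to a landmark. This function is neither bounded nor smooth. The
signal equation is linear, so (A1) holds. Theorem~\ref{thm} shows that a
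correctly initialized FPF is exact if its gain is $C^1$ and
$\int_0^T\pi_t(|p|)^2\ud t<\infty$ a.s.\ for all $T$.

\section{Conclusions}

On a compact matrix Lie group, with a smooth signal, a bounded
observation function and a differentiable gain, exactness of the FPF
follows from the Poisson equation, the backward equation and a change of
measure. The posterior enters only through its definition. A cutoff
extends the result to all matrix Lie groups under (A1)--(A3). Existence
of the gain and convergence of the finite particle system are separate
questions, and are not addressed here.

\appendix

\subsection{Proof of Proposition \ref{prop}}
\label{app:prop}

Work on one interval $[t_{j-1},t_j]$. First let $v=a(t,y)f(x)$, with $a$
smooth and $f\in C_c^\infty(G)$. By It\^o's formula,
$\ud a(t,Y_t)=(\partial_ta+\frac12a'')\ud t+a'\ud Z_t$. The product rule
and \eqref{eq:fwd} give
\begin{align*}
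\ud\pi_t(v)={}&\pi_t\big(\partial_tv+\tfrac12v''+\clL v
+\K\cdot v'\big)\ud t\\
&+\pi_t(\K\cdot v+v')\,(\ud I_t+\hh_t\ud t).
\end{align*}
Put $\psi:=\frac12\K\cdot v+v'$. By \eqref{eq:u}, the full integrand of
the $\mathrm dt$ term is
\begin{multline*}
\partial_tv+\tfrac12v''+\clL v+\K\cdot v'+\hh_t(\K\cdot v+v')\\
=\clA v+\big[\K\cdot\psi-(h-\hh_t)\psi\big].
\end{multline*}
By \eqref{eq:poisson} and (A2), the bracket has $\pi_t$-mean zero, and
$\pi_t(\K\cdot v)=\pi_t((h-\hh_t)v)$. This is \eqref{eq:key}.

For constant $v$, both sides of \eqref{eq:key} vanish. Any test function
is, up to a constant, a locally uniform $C^{1,2}$ limit of sums of the
products above. Indeed, extend it to $x\in\R^{n\times n}$, approximate by
polynomials, and multiply by a fixed cutoff in $x$. Equation
\eqref{eq:key} no longer contains $\K$, and each path of $Y$ is bounded.
The errors in its integrands are therefore at most
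$\eps_m(1+\pi_t(|h|))$, with $\eps_m\to0$ a.s. By (A3), the integrals
converge in probability. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm}: compact $G$, bounded $h$}
\label{app:thm}

Define a probability measure $\PP'$, equivalent to $\PP$, by
\[
\frac{\mathrm d\PP'}{\mathrm d\PP}
=\exp\Big(\int_0^T\beta_t\ud W_t-\frac12\int_0^T\beta_t^2\ud t\Big),
\]
where $\beta_t:=\hh_t-h(X_t)$ is bounded. By Girsanov's theorem,
$I_t=W_t-\int_0^t\beta_s\ud s$ is a Wiener process under $\PP'$.

Suppose first that $h$ is smooth. For $F\in C_c^\infty(G\times\R^k)$, let
\[
v(t,x,y):=\E[F(X_T,Y_T)\,|\,X_t=x,\,Y_t=y].
\]
By the backward equation, $v$ is a test function with $\clA v=0$. By
\eqref{eq:key}, $\pi_t(v)$ is a bounded local martingale under $\PP'$,
hence a martingale. Since $\pi_0$ is the law of $X_0$, its initial value
is $\E[F(X_T,Y_T)]$. Thus
\begin{equation}
\E'\big[\pi_T(F(\cdot,Y_T))\big]=\E[F(X_T,Y_T)].
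\label{eq:id}
\end{equation}

Take $F=\gamma(y)$ in \eqref{eq:id}. Then
$Y_T=(Z_{t_1},\dots,Z_{t_k})$ has the same law under $\PP'$ and $\PP$.
The times are arbitrary, so $\PP'=\PP$ on $\clZ_T$, and the prime in
\eqref{eq:id} may be dropped. Now take $F=f(x)\gamma(y)$:
\[
\E[\pi_T(f)\,\gamma(Y_T)]=\E[f(X_T)\,\gamma(Y_T)].
\]
This holds for all $\gamma$ and all choices of the times, which means
that $\pi_T(f)=\E[f(X_T)|\clZ_T]$. The theorem is proved for smooth $h$.

\smallskip
If $h$ is only bounded and Borel, it suffices to recover \eqref{eq:id}.
Define $v$ from the model with a smooth $g$ in place of $h$, so that
$\clA v=(h-g)v'$. The increments of $Y$ do not depend on its starting
point. Hence, whatever $g$ is,
\begin{equation}
|v'|\le M:=\textstyle\sum_j\sup|\partial_{y_j}F|.
\label{eq:M}
\end{equation}
Apply \eqref{eq:key} under $\PP'$, and It\^o's formula to $v(t,X_t,Y_t)$
under $\PP$. The initial means agree, so the two sides of \eqref{eq:id}
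differ by at most
\[
M\int_0^T\big(\E'[\pi_t(|h-g|)]+\E[|h-g|(X_t)]\big)\ud t.
\]
This is the $L^1$ distance from $g$ to $h$ for a fixed finite measure on
$G$, and a smooth $g$ makes it arbitrarily small. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm}: general case}
\label{app:gen}

The solution of the backward equation need no longer be a test function,
and $\PP'$ is not known in advance to have mass one. We prove an
inequality in place of \eqref{eq:id}, and then show that no mass is lost.

\smallskip
\noindent{\em 1. Change of measure.} Let
\[
\frac{\mathrm d\QQ}{\mathrm d\PP}
=\exp\Big(-\int_0^Th(X_t)\ud W_t-\frac12\int_0^Th(X_t)^2\ud t\Big).
\]
Conditioning on $X$, which is independent of $W$, shows that this
positive density has mean one. Under $\QQ$, the process $Z$ is a Wiener
process and
\[
\Lambda_t:=\exp\Big(\int_0^t\hh_s\ud Z_s
-\frac12\int_0^t\hh_s^2\ud s\Big)
\]
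is a local martingale for the filtration $\clZ_t$. By \eqref{eq:key} and
the product rule, for every test function $v$,
\begin{equation}
\Lambda_t\pi_t(v)-\int_0^t\Lambda_s\pi_s(\clA v)\ud s
\label{eq:loc}
\end{equation}
is a $\QQ$-local martingale. Steps 2 and 3 show that, for
$F\in C_c^\infty(G\times\R^k)$ with $0\le F\le1$,
\begin{equation}
\E_\QQ\big[\Lambda_T\pi_T(1-F(\cdot,Y_T))\big]\le\E[1-F(X_T,Y_T)].
\label{eq:ineq}
\end{equation}

\smallskip
\noindent{\em 2. A test function.} Fix $\eps>0$. Choose a compact
$C\subset G$ such that $F=0$ for $x\notin C$, and such that $X$ stays in
$C$ on $[0,T]$ with probability at least $1-\eps$. Choose
$\chi\in C_c^\infty(G)$ with $1_C\le\chi\le1$, and a relatively compact
open set $U$ containing its support.

Let $g\in C_c^\infty(G)$. Let $(\tilde X,\tilde Y)$ be the model with $h$
replaced by $g$, and with $V_0,V_1$ multiplied by a compactly supported
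smooth function equal to one near $\overline U$. Starting this model from
$(x,y)$ at time $t$, set
\[
w(t,x,y):=\E\Big[F(\tilde X_T,\tilde Y_T)\,
e^{-\lambda\int_t^T(1-\chi)(\tilde X_s)\ud s}\Big].
\]
As in \eqref{eq:M}, $|w'|\le M$. For $x\in U$ and $\lambda\ge0$, the
backward equation gives
\[
\clA w=\lambda(1-\chi)w+(h-g)w'\ge-M|h-g|.
\]
Replacing $F$ by $\chi$ in the definition of $w$ gives a continuous upper
bound $b_\lambda(t,x)$, independent of $y$ and $g$. For $x\in\partial U$
it decreases to zero as $\lambda\to\infty$: the integral in the exponent
is a.s.\ positive if $t<T$, and $b_\lambda(T,x)=\chi(x)=0$. By Dini's
theorem, we can fix $\lambda$ so that $b_\lambda<\eps$ on
$[0,T]\times\partial U$.

Let $\Phi$ be smooth and convex, zero on $(-\infty,\eps]$, and of slope
one on $[2\eps,\infty)$. Then $r-2\eps\le\Phi(r)\le r$ for $r\ge0$. Since
$\Phi(w)$ vanishes for $x$ near $\partial U$,
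\[
v:=1-1_U\,\Phi(w)
\]
is a test function, with $v\ge0$ and $v(T,\cdot)\ge1-F$. On $U$,
\[
\clA\Phi(w)=\dot\Phi(w)\clA w
+\tfrac12\ddot\Phi(w)\big((V_1\cdot w)^2+(w')^2\big),
\]
so $\clA v\le M|h-g|$ everywhere.

Let $Y^g$ be formed as $Y$ is, but from $\int_0^tg(X_s)\ud s+W_t$. On
paths that stay in $C$, neither the cutoff nor the exponential factor has
any effect. Therefore
\[
\pi_0(v)\le\E[1-F(X_T,Y_T^g)]+3\eps.
\]

\smallskip
\noindent{\em 3. The inequality.} Stop \eqref{eq:loc} when
$S_t^g:=M\int_0^t\Lambda_s\pi_s(|h-g|)\ud s$ reaches $\eps$. The stopped
process is at least $-\eps$, so it is a supermartingale. This gives
\begin{multline}
\E_\QQ\big[1_{\{S_T^g<\eps\}}\Lambda_T\pi_T(1-F(\cdot,Y_T))\big]\\
\le\E[1-F(X_T,Y_T^g)]+4\eps.
\label{eq:approx}
\end{multline}
By (A3), the random measure
$\eta:=\int_0^T(\delta_{X_t}+\Lambda_t\pi_t)\ud t$ satisfies
$\eta(1+|h|)<\infty$ a.s. Thus $h$ is integrable for the finite measure
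$\E[\eta(\cdot)/\eta(1+|h|)]$. Approximating $h$ in $L^1$ of this measure
and passing to a subsequence gives $g_m\in C_c^\infty(G)$ with
$\eta(|h-g_m|)\to0$ a.s. Then $S_T^{g_m}\to0$ and $Y_T^{g_m}\to Y_T$ a.s.
Apply Fatou's lemma to the left side of \eqref{eq:approx} and bounded
convergence to the right. Letting $\eps\to0$ proves \eqref{eq:ineq}.

\smallskip
\noindent{\em 4. Equality.} The two sides of \eqref{eq:ineq} integrate
$1-F$ against two finite measures on $G\times\R^k$. By $L^1$
approximation for their sum, \eqref{eq:ineq} holds for all Borel $F$ with
values in $[0,1]$. Take $1-F=f(x)\gamma(y)$ with $0\le f,\gamma\le1$.
Since $\gamma$ and the times are arbitrary, the monotone class theorem
gives
\begin{equation}
\Lambda_T\pi_T(f)\le D_T\pi_T^*(f)\quad\text{a.s.},
\label{eq:dom}
\end{equation}
where $D_t:=\E_\QQ[\mathrm d\PP/\mathrm d\QQ\,|\,\clZ_t]$. This
martingale has a continuous version, because $\clZ_t$ is a Brownian
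filtration under $\QQ$.

The same argument applies at every earlier time. With $f=1$ it shows that
$0<\Lambda_t\le D_t$ on $[0,T]$. A nonnegative local martingale dominated
by a martingale is a martingale. Hence
$\E_\QQ[\Lambda_T]=1=\E_\QQ[D_T]$, and so $\Lambda_T=D_T$. Now
\eqref{eq:dom}, applied to $f$ and to $1-f$, gives
$\pi_T(f)=\pi_T^*(f)$. \hfill$\blacksquare$

\end{document}
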